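# Faster exact algorithms for robust multi-item newsboy models with large scenario sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the robust multi-item newsboy models of Vairaktarakis with discrete or mixed demand scenarios and with integer costs, demands and budget. These models are NP-hard, and his dynamic program takes $O(nkW)$ operations for $n$ items, $k$ scenarios per item and budget $W$. We give deterministic exact algorithms that exploit the spacing of the scenarios. Let $N$ be the total number of scenarios. Let $g$ be the largest difference in expenditure between consecutive scenarios of a discrete item, and $w$ the largest difference between any two of them. We solve the absolute, deviation and relative models in $\tilde O(N+g\min\{W,gw\}(n+w^\alpha))$ operations for a constant $\alpha<1/2$, and also in $\tilde O(g^3N+g^{5/2}w\sqrt{\min\{N,W\}})$ operations. For bounded $g$, with the scenario sets otherwise arbitrary, the first bound is $\tilde O(nk+k^{1+\alpha})$. This is near-linear in $nk$ once $n\ge k^\alpha$, whereas the known multiple-choice knapsack bounds are at least quadratic in $k$. With no restriction on $g$, we replace the factor $k$ in the original bound by $\tilde O(w^\alpha)$.

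*Keywords:* Inventory; Robust optimization; Multiple-choice knapsack; Dynamic programming; Zero-sum sequences

## 1. Introduction

This paper concerns a retailer who stocks several items for one period, out of a common budget, before demand is known. No probabilities are available. The demand of each item is only known to belong to an interval or to a finite set of scenarios, and an order is judged by its worst outcome. We first place our work among the known results for this model, and then describe our approach.

Vairaktarakis [1] formulated the model under three robustness criteria. He reduced the interval case to a continuous knapsack problem, proved the discrete case NP-hard, and solved the discrete and mixed cases by an $O(nkW)$ dynamic program. That program tries every undominated scenario of every item at every budget level. It becomes slow when the scenario sets are large, for example when they list all demands seen in a long sales record.

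The discrete model is a multiple-choice knapsack problem, so later work on that problem applies to it. Pawlewicz [2] obtained time $O(N+w^4)$ for sorted input. Zhou [3] obtained the randomized bounds $\tilde O(N+w^{3.5})$ and $\tilde O(Nw\sqrt{\min\{N,w\}})$. Vaughn [4] obtained the randomized bound $\tilde O(N+w^2\min\{n,w\})$. Even when consecutive scenarios differ in cost by a bounded amount, each of these bounds is at least quadratic in $k$.

If the scenarios of each item are equally spaced, the model is a bounded knapsack problem with weights at most $g$. Some optimum then differs from the greedy solution by $O(g)$ steps, and very fast algorithms are known [5–9]. Piecewise linear objectives on full integer intervals are treated in [10]. With irregular spacing, however, the optimum can be arbitrarily far from the greedy solution even for $g=2$, as we show by an example in Section 4.

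Our approach works for irregular sets. We prove that at most states of the dynamic program, the items already processed can absorb any relevant multiple of some integer $q\le g$ at a profit. Only one scenario of the next item in each residue class modulo $q$, together with its largest undominated scenario, need then be tried. The remaining states are few enough to be handled by min-max convolution. The gain comes from large scenario sets. We claim no improvement for two scenarios per item, where the model is the 0–1 knapsack problem.

Several ingredients come from earlier work. Equal-weight exchanges underlie the proximity bounds in [2,5]. Arithmetic progressions in subset sums, and blocks of weight divisible by their difference, are used for knapsack exchanges in [4,6–8]. The fact that a long sequence has a zero-sum subsequence no longer than its largest multiplicity is classical; see [13]. Extreme witnesses of Boolean convolution were applied to structured $(\min,+)$ convolution in [11], and merging tables along a band around the fractional solution is used in [12]. To our knowledge, the pruning rule and the resulting bounds are new.

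## 2. Problem formulation and basic results

We use the following notation.

| Symbol | Meaning |
|---|---|
| $n$ | number of items |
| $c_i,\ r_i,\ s_i,\ l_i$ | unit cost, revenue, salvage value and shortage penalty, with $s_i\le c_i\le r_i$ and $l_i\ge0$ |
| $D(i)$ | possible demands of item $i$: a finite set (*discrete item*) or an interval |
| $\underline D_i,\ \overline D_i$ | smallest and largest element of $D(i)$ |
| $W$ | budget |
| $k,\ N$ | largest and total number of scenarios, an interval counting as two |
| $w$ | largest value of $c_i(\overline D_i-\underline D_i)$ over the discrete items |
| $g$ | largest value of $c_i(d'-d)$ over consecutive scenarios $d<d'$ of a discrete item |

The costs $c_i$ are positive integers. The scenarios, the interval endpoints and $W$ are nonnegative integers. The other data are arbitrary rationals. We assume that some discrete item has two or more scenarios. As in [1], we count arithmetic operations and comparisons. The notation $\tilde O$ hides factors polylogarithmic in $N$ and $w$.

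Put $u_i=r_i-c_i+l_i$ and $o_i=c_i-s_i$. The profit from ordering $Q$ units of item $i$ when its demand is $d$ equals
$$
\pi_i(Q,d)=\min\{u_iQ-l_id,\ (r_i-s_i)d-o_iQ\}. \tag{1}
$$
We choose $Q_i\in D(i)$ subject to $\sum_i c_iQ_i\le W$. With $d$ ranging over $D(1)\times\dots\times D(n)$, the three criteria of [1] are
$$
\begin{aligned}
\text{(AR)}\quad&\max_Q\min_d\ \sum_i\pi_i(Q_i,d_i),\\
\text{(DR)}\quad&\min_Q\max_d\ \sum_i\bigl(\pi_i(d_i,d_i)-\pi_i(Q_i,d_i)\bigr),\\
\text{(RR)}\quad&\min_Q\max_d\ \sum_i\frac{\pi_i(d_i,d_i)-\pi_i(Q_i,d_i)}{\pi_i(d_i,d_i)}.
\end{aligned}
$$
For RR we require $r_i>c_i$ and $\underline D_i>0$, so that the ratios are defined.

We use four known results.

**(F1)** [14] Among any $2q-1$ integers there are $q$ whose sum is divisible by $q$.

**(F2)** [15] Let $A,C\subseteq\mathbb Z_q$ both contain $0$. If $a+c=0$ with $a\in A$, $c\in C$ implies $a=c=0$, then $|A+C|\ge|A|+|C|-1$.

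**(F3)** The min-max convolution $t\mapsto\min_{y+a=t}\max\{A[y],C[a]\}$ of two integer arrays of length $m$ can be computed deterministically in $\tilde O(m^{1+\alpha})$ time. This holds for $\alpha=1/2$ by [16], and for some constant $\alpha<1/2$ by [17, Theorem 5.2].

**(F4)** Let $F$ be an array of length $m$, with entries $-\infty$ allowed, and let $z$ be concave on an integer interval. Then $\max_y\{F(y)+z(t-y)\}$ and its maximizers can be computed for $m'$ consecutive values of $t$ with $O(m+m')$ operations and evaluations of $z$. See [18] and [4, Lemma 2].

Fix any $\alpha\in(0,1/2]$ for which (F3) holds. Our main result is the following.

**Theorem 1.** *Let $B=\min\{W,gw\}$. Under the assumptions above, each of AR, DR and RR, with discrete or mixed scenarios, can be solved exactly and deterministically within each of the following bounds:*

*(a) $\tilde O(N+nBw^\alpha)$;*

*(b) $\tilde O\bigl(N+gB(n+w^\alpha)\bigr)$;*

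*(c) $\tilde O\bigl(g^3N+g^{5/2}w\sqrt{\min\{N,W\}}\bigr)$.*

We have $w\le gk\le gN$, and $w\le W$ once unaffordable quantities are deleted. This gives the following corollary.

**Corollary 1.** *If $g$ is bounded by a constant, the three models can be solved in $\tilde O(nk+k^{1+\alpha})$ operations, and also in $\tilde O(N+\min\{N,W\}^{3/2})$ operations.*

The remainder of the paper is arranged as follows. Section 3 treats a single item. Section 4 develops exchange arguments for several items. Section 5 gives the procedures for discrete items, and Section 6 assembles them into algorithms for the mixed model. Section 7 concludes. Proofs are collected in Appendix A.

## 3. Single-item models

Each objective is a sum over the items, and the demands vary independently. Hence each model asks to maximize $\sum_i\varphi_i(Q_i)$, where $\varphi_i$ is the worst-case contribution of item $i$, with the sign reversed for DR and RR. We drop the index $i$ in this section.

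### 3.1. Absolute robustness

By (1),
$$
\varphi(Q)=\min\{uQ-l\overline D,\ (r-s)\underline D-oQ\}.
$$

### 3.2. Robust deviation

Since $\pi(d,d)=(r-c)d$, the regret is $\max\{u(d-Q),\,o(Q-d)\}$. Therefore
$$
\varphi(Q)=\min\{u(Q-\overline D),\ o(\underline D-Q)\}.
$$

### 3.3. Relative robustness

Dividing the regret by $(r-c)d$ before maximizing over $d$ gives
$$
\varphi(Q)=\frac1{r-c}\min\{u(Q/\overline D-1),\ o(1-Q/\underline D)\}.
$$

In all three cases $\varphi$ is the minimum of a nondecreasing line and a nonincreasing line. The first assertion below is the dominance observation of [1].

**Lemma 1.** *Let $\hat Q$ be the smallest maximizer of $\varphi$ on $D$. Quantities above $\hat Q$ may be discarded. At every $Q\in D$ below $\hat Q$, the function $\varphi$ agrees with the nondecreasing line. At $\hat Q$ it lies on or below that line.*

## 4. Multiple items and exchanges

We measure orders by the expenditure $x_i=c_i(Q_i-\underline D_i)$ and subtract $\sum_ic_i\underline D_i$ from $W$. If the result is negative, the instance is infeasible. We delete the dominated and unaffordable quantities of the discrete items, and fix those items for which only one quantity remains. If no discrete item is left, we have a continuous knapsack problem. Otherwise the parameters of the reduced instance satisfy $1\le g\le w\le W$, and none of them has increased.

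Discrete item $i$ now has a set $S_i$ of options $0=a_0<a_1<\dots<a_h=w_i$, with values $v_i(a)$. We call $w_i$ its *range*. A *step* is a move from $a_{j-1}$ to $a_j$. Its *length* is $a_j-a_{j-1}\le g$, and its *slope* is the gain in value per unit of length. By Lemma 1, all steps but the last have a common slope $\rho_i\ge0$. They form the *main run* of the item, which may be empty, and they join the options in $S_i'=S_i\setminus\{w_i\}$. The last step has slope at most $\rho_i$ and forms a run by itself.

Let $z(x_0)$ be the best value of the interval items when at most $x_0$ is spent on them, with $z=0$ if there are none. By Lemma 1 this is the value of a continuous knapsack problem. Thus $z$ is nondecreasing, concave and piecewise linear with $O(n)$ pieces, and after sorting it can be evaluated in $O(\log n)$ time. Every model takes the form
$$
\text{(P)}\qquad\max\Bigl\{z(x_0)+\sum_iv_i(x_i):\ x_0+\sum_ix_i=W,\ x_i\in S_i,\ x_0\in\{0,\dots,W\}\Bigr\},
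$$
where $i$ ranges over the discrete items. We regard $x_0$ as an additional item with $W$ steps of length one. These steps fall into $O(n)$ runs of constant slope.

Order all runs by nonincreasing slope, keeping the runs of each item in their natural order. This also orders all steps. Decrease the slope of the $j$th run by $j\varepsilon$, where $\varepsilon$ is a positive infinitesimal. Values are then pairs of rationals, compared lexicographically. The slopes of the runs are now strictly decreasing, and an optimum of the perturbed problem is optimal for (P). Fix such an optimum $x^*$. For a set $I$ of discrete items, write $x(I)=\sum_{i\in I}x_i$.

**Example.** Let $S_1=\{0,2,\dots,2m\}$ with slope $1+1/(4m)$, and $S_2=\{0,2,\dots,2m,2m+1\}$ with slope $1$. Let $W=2m+1$. The greedy solution is $(2m,0)$ and the unique optimum is $(0,2m+1)$. Their distance is unbounded although $g=2$.

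A weaker kind of proximity does hold. For an integer $\theta$, called a *cut*, let $x^\theta$ be the vector obtained by taking the first $\theta$ steps. The cut is *central* if the total length of these steps differs from $W$ by at most $gw$.

**Lemma 2.** *There is a central cut $\theta$ such that $|x^*(I)-x^\theta(I)|\le g\omega$ for every $\omega$ and every set $I$ of discrete items of range at most $\omega$.*

Let $x^-$ and $x^+$ be the vectors of the first and last central cuts. The steps between these cuts form the *core*. Put $b(I)=x^+(I)-x^-(I)$, so that $b(I)\le2gw$. By Lemma 2, if all ranges in $I$ are at most $\omega$, then $x^*(I)$ lies in
$$
T_\omega(I)=[\,x^-(I)-g\omega,\ x^+(I)+g\omega\,]\cap[0,W]. \tag{2}
$$
All this preprocessing takes $\tilde O(N)$ time.

We now turn to the pruning rule. Put
$$
L=5g(\lfloor\log_2g\rfloor+1),\qquad\Lambda=L+2g+1.
$$

**Lemma 3.** *Given $L$ integers in $[1,g]$, one can find in $O(L)$ time a positive integer $q\le g$ such that each of $q,2q,\dots,gq$ is the sum of a subsequence.*

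Let $x$ be a choice of options for a set $I$. Take the first unused step of every item of $I$ that has one. The *up-list* of $x$ consists of the $L$ earliest of these steps, or all of them if there are fewer. The *down-list* consists likewise of the $L$ latest among the last used steps.

Let $i\notin I$ have a nonempty main run. For $j\in I$, let $p_j$ be the total length of the steps of $j$ that precede this run. We call $p=\sum_{j\in I}p_j$ the *pivot* of $i$ in $I$.

**Lemma 4.** *Suppose that all ranges in $I$ are at most $\omega$.*

*(i) If $x(I)\le p-\Lambda\omega$, then the up-list has $L$ steps. Let $q$ be obtained from their lengths by Lemma 3. For every positive multiple $\tau\le\omega$ of $q$, one can increase $x(I)$ by exactly $\tau$ by adding only steps that precede the main run of $i$.*

*(ii) If $x(I)\ge p+\Lambda\omega$, then the down-list has $L$ steps. Let $q$ be obtained from their lengths. For every positive multiple $\tau\le\omega$ of $q$, one can decrease $x(I)$ by exactly $\tau$ by removing only steps that follow the main run of $i$.*

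The modulus $q$ is read from $\tilde O(g)$ steps, although the exchange itself may involve far more.

## 5. Discrete demand scenarios

### 5.1. A hardness result

The bound $\tilde O(nk+k^{1+\alpha})$ is superlinear when there are few items. The next result shows that, for a fixed number of items, a bounded $g$ does not make the problem easier.

**Theorem 2.** *Let $\beta\ge1$. Suppose that for all fixed $n$ and $g$, AR with discrete scenarios can be solved in $\tilde O(w^\beta)$ operations. Then for every fixed $n$, all three models with discrete scenarios can be solved in $\tilde O(w^\beta)$ operations with no restriction on $g$.*

### 5.2. Solution procedures

A *table* for $I$ is an array $F$ indexed by the integers in $T_\omega(I)$, called *states*. Each entry $F(y)$ is either $-\infty$ or the value of a choice for $I$ with expenditure exactly $y$. That choice is recorded by back-pointers, and its two lists are stored with it. When $\omega$ increases, the table is padded with $-\infty$.

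The table is *valid* if
$$
F(x^*(I))=\sum_{j\in I}v_j(x_j^*).
$$
The left side can never exceed the right side, because $x^*$ is optimal. The table of the empty set, with $F(0)=0$, is valid.

To *try* a pair $(y,a)$ for a new item $i$ means to offer the value $F(y)+v_i(a)$ to state $y+a$ of the new table. Offers outside that table are ignored.

**Lemma 5.** *Let $w_i\le\omega$ and let $Y$ be an interval of states. The effect of trying all pairs in $Y\times S_i'$ can be computed in $\tilde O((|Y|+\omega)\omega^\alpha)$ time.*

The following procedure adds an item with $\omega/2<w_i\le\omega$ to a set $I$ whose ranges are at most $\omega$. States with value $-\infty$ are skipped in steps 1–3.

**Algorithm INSERT**

1. If $\omega<4g$, try all pairs and go to step 5.
2. Try $(y,w_i)$ for every state $y$. Compute the pivot $p$ of $i$ in $I$. For each $q\le g$, list the smallest and the largest element of $S_i'$ in each residue class modulo $q$.
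3. For each state $y\le p-\Lambda\omega$, obtain $q$ from its up-list, and try $y$ with the smallest element of each class modulo $q$. For each state $y\ge p+\Lambda\omega$, use its down-list and the largest elements.
4. If the interval $Y=\{y\in T_\omega(I):|y-p|<\Lambda\omega\}$ is nonempty, apply Lemma 5 to it.
5. Keep the best offer at each new state, and form its lists from those of its predecessor.

Step 4 is the expensive one. A suitable order of insertion makes it rare.

**Lemma 6.** *Suppose that a valid table is given for a set $I$ with ranges at most $\omega$. Let $J$ be a nonempty set of further items with ranges in $(\omega/2,\omega]$, and put $H=\min\{W,\ b(I\cup J)+g\omega\}$. Applying INSERT to the items of $J$ in a suitable order gives a valid table for $I\cup J$ in time*
$$
\tilde O\bigl(|I|+gH(|J|+\omega^\alpha)\bigr).
$$

When there are many items of small range, it is cheaper to build several short tables and merge them.

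**Lemma 7.** *Let $I$ and $J$ be disjoint sets with ranges at most $\omega$. From valid tables for them and the ordered lists of their core steps, one can compute the same data for $I\cup J$ in $\tilde O\bigl(g\omega(b(I\cup J)+g\omega)\bigr)$ time.*

## 6. Mixed demand scenarios

We now solve (P), which includes the purely discrete case. The *level* of a discrete item is the power of two $\omega$ with $\omega/2<w_i\le\omega$.

For bound (b) of Theorem 1, we apply Lemma 6 to the levels in increasing order and then maximize $F(y)+z(W-y)$. For bound (c), put $K=g\min\{N,W\}$ and let $\lambda$ be the power of two in $[2\sqrt K,4\sqrt K)$. Call an item *short* if $w_i\le\lambda$, and *long* otherwise.

### 6.1. Algorithm SPLIT

1. Divide the short items of each level $\omega$ into groups $I$ with $b(I)\le2g\omega$, all but at most one of which have $b(I)\ge g\omega$. Build a table for each group by Lemma 6, starting from the empty set.
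2. Using Lemma 7, merge the groups of each level along a balanced binary tree. Then merge the tables of the different levels.
3. Insert the long items with $x_i^+>0$ into the resulting table, in increasing order of level. Call the result $F_1$.
4. Build a separate table $F_2$ for the long items with $x_i^+=0$, again in increasing order of level.
5. Using (F4), maximize $F_1(y_1)+F_2(y_2)+z(W-y_1-y_2)$ subject to $y_1+y_2\le W$.

## 7. Conclusion

We have given exact deterministic algorithms for three robust newsboy models with discrete or mixed scenarios. When consecutive scenarios are close in cost, the dynamic program can discard almost all of its transitions. Table 1 compares the bounds for discrete scenarios. In its last column $W=O(nk)$, since a larger residual budget does not bind.

**Table 1.** Running times for AR, DR and RR

| Method | General bound | Bound for $g=O(1)$ |
|---|---|---|
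| Vairaktarakis [1] | $O(nkW)$ | $O(n^2k^2)$ |
| Pawlewicz [2] | $O(N+w^4)$ | $O(nk+k^4)$ |
| Zhou [3], randomized | $\tilde O(Nw\sqrt{\min\{N,w\}})$ | $\tilde O(nk^{5/2})$ |
| Vaughn [4], randomized | $\tilde O(N+w^2\min\{n,w\})$ | $\tilde O(nk+k^2\min\{n,k\})$ |
| Theorem 1(a) | $\tilde O(N+nBw^\alpha)$ | $\tilde O(nk^{1+\alpha})$ |
| Theorem 1(b) | $\tilde O(N+gB(n+w^\alpha))$ | $\tilde O(nk+k^{1+\alpha})$ |
| Theorem 1(c) | $\tilde O(g^3N+g^{5/2}w\sqrt{\min\{N,W\}})$ | $\tilde O(N+k\sqrt N)$ |

Two questions remain. One is the best dependence on $g$. The other is whether near-linear time is possible for bounded $g$ and every $n$. By Theorem 2, this would give time near-linear in $w$ for all discrete instances with a fixed number of items.

## Appendix A

**Proof of Lemma 1.** A quantity above $\hat Q$ costs more than $\hat Q$ and is worth no more. Write $\varphi=\min\{f_1,f_2\}$, with $f_1$ nondecreasing and $f_2$ nonincreasing. If $Q\in D$ and $Q<\hat Q$, then
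$$
\varphi(Q)<\varphi(\hat Q)\le f_2(\hat Q)\le f_2(Q),
$$
so $\varphi(Q)=f_1(Q)$. Finally, $\varphi(\hat Q)\le f_1(\hat Q)$. □

**Proof of Lemma 2.** We first recall that two sequences of $g$ integers in $[1,g]$ have nonempty subsequences with equal sums. Let their prefix sums be $A_0,\dots,A_g$ and $C_0,\dots,C_g$, where $A_g\le C_g$. Subtract each $A_j$ from the least $C_h\ge A_j$. The $g+1$ differences lie in $[0,g-1]$, so two coincide. This gives the subsequences.

For a cut $\theta$, define
$$
\begin{aligned}
U(\theta)&=\#\{i\text{ discrete}:x_i^*<x_i^\theta\}+\max\{0,x_0^\theta-x_0^*\},\\
V(\theta)&=\#\{i\text{ discrete}:x_i^*>x_i^\theta\}+\max\{0,x_0^*-x_0^\theta\}.
\end{aligned}
$$
Suppose that both are at least $g$. Choose $g$ unused steps before the cut, each being the next step of a discrete item or one of the next unit steps of $x_0$. Choose $g$ used steps after the cut in the same way, from the last used steps. No item occurs on both sides.

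Add to $x^*$ a nonempty subfamily of the first steps, and remove a subfamily of the second with the same total length. For $x_0$, this means moving it by the corresponding number of units. The result is feasible. Every added step lies in an earlier run than every removed step, so the value increases strictly, a contradiction.

Let $\theta$ be the first cut with $V(\theta)\le g$. It exists because $V$ vanishes at the last cut. If $\theta=0$, then $U(\theta)=0$. Otherwise $V(\theta)=g$, since $V$ falls by at most one per step, and hence $U(\theta)<g$. In both cases $U(\theta),V(\theta)\le g$, which gives the stated inequality. It also shows that the total expenditures of $x^\theta$ and $x^*$ differ by at most $gw$. The latter is $W$, so $\theta$ is central. □

**Proof of Lemma 3.** At least $5g$ of the integers lie in one interval $[a,2a)$, where $a$ is a power of two. Keep only these. Let $q$ be a most frequent value among them, and let $\mu$ be its multiplicity. Finding $q$ takes $O(L)$ time.

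If $\mu\ge g$, we are done. Otherwise set the $\mu$ copies of $q$ aside, so that more than $4g$ terms remain. Distinct values in $[a,2a)$ differ by less than $q$. Hence they are distinct modulo $q$, and no remaining term is divisible by $q$.

We claim that any $2q$ or more of the remaining terms contain a nonempty subfamily whose sum is $jq$ with $j\le\mu$. Distribute the terms among $\mu$ sets, each without repeated values. The $h=\lceil\mu/2\rceil$ largest sets $A_1,\dots,A_h$ contain at least $q$ terms in total.

Suppose that no nonempty selection of at most one term from each of these sets has sum divisible by $q$. Repeated use of (F2) in $\mathbb Z_q$ then gives
$$
\bigl|(A_1\cup\{0\})+\dots+(A_h\cup\{0\})\bigr|\ge1+\sum_{j=1}^h|A_j|>q,
$$
which is impossible. So such a selection exists. Its sum is less than $2ah\le(\mu+1)q$, which proves the claim.

Extract such blocks until fewer than $2q\le2g$ terms remain. More than $2g$ terms are extracted, each exceeding $q/2$, so the blocks have total sum above $gq$. Given a multiple of $q$ that is at most $gq$, add blocks in order until the next would exceed it. The remainder is a multiple of $q$ below $\mu q$, and the copies set aside supply it. □

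**Proof of Lemma 4.** We prove (i). Define the *room* of $j\in I$ as $\max\{0,p_j-x_j\}$. Each room is at most $\omega$, and the rooms sum to at least $p-x(I)\ge\Lambda\omega$. So at least $\Lambda$ items have positive room. An item has positive room exactly when its first unused step precedes the main run of $i$. Hence the up-list has $L$ steps, all preceding that run.

Reserve the $L$ items of the up-list. The others have total room at least $(2g+1)\omega$. From them, greedily form $2q-1$ disjoint groups, each with total room in $[\tau/q,\ \tau/q+\omega)$. This is possible because
$$
(2q-1)(\tau/q+\omega)\le2\tau+(2g-1)\omega\le(2g+1)\omega.
$$

In each group, consider advancing the items one after another, step by step, within their rooms. Stop at the last moment when the total advance is at most $\tau/q$. Steps have length at most $g$, so this advance lies in $(\tau/q-g,\ \tau/q]$.

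By (F1), some $q$ of these advances have a sum $e$ divisible by $q$. Carry out only those. Then $\tau-e$ is a multiple of $q$ in $[0,gq)$. By Lemma 3, it is the total length of a subfamily of the up-list. Adding these steps, which belong to distinct reserved items, completes the increase by $\tau$.

For (ii), define the room as $\max\{0,x_j-p_j\}$ and repeat the argument with steps removed instead of added. □

**Proof of Lemma 5.** On $S_i'$ we have $v_i(a)=v_i(0)+\rho_ia$. The best offer to state $t$ is therefore
$$
v_i(0)+\rho_it+\max\{F(y)-\rho_iy:\ y\in Y,\ t-y\in S_i'\}.
$$
Cut $Y$ into intervals of at most $\omega$ states. In each, sort the finite numbers $F(y)-\rho_iy$ in decreasing order. Let $A[y]$ be the rank of $y$, or $\omega+1$ if $F(y)=-\infty$. For $0\le a\le\omega$, let $C[a]=0$ if $a\in S_i'$, and $C[a]=\omega+1$ otherwise.

At $t$, the min-max convolution of $A$ and $C$ is the rank of the best predecessor in the interval, or $\omega+1$ if there is none. By (F3), each interval takes $\tilde O(\omega^{1+\alpha})$ time. □

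**Proof of Lemma 6.** *Validity.* Consider the insertion of $i$ into the current set $I'$, whose table is valid. Put $y=x^*(I')$ and $a=x_i^*$. By (2), $y+a$ is a state of the new table, so it suffices to show that $(y,a)$ is tried. This is clear unless $\omega\ge4g$, $a\in S_i'$ and $|y-p|\ge\Lambda\omega$.

Let $x$ be the choice recorded at $y$. It has the same expenditure and value as $x^*$ has on $I'$. Substituting it into $x^*$ therefore gives an optimum.

Suppose that $y\le p-\Lambda\omega$ and that $(y,a)$ is not tried. Then some $a'<a$ in $S_i'$ is congruent to $a$ modulo the number $q$ obtained from the up-list of $x$. Lower item $i$ to $a'$, and use Lemma 4(i) to increase $x(I')$ by $a-a'$. The expenditure is unchanged. Every added step has a larger slope than the main run of $i$, so the value increases strictly, a contradiction. If $y\ge p+\Lambda\omega$, raise item $i$ instead and use Lemma 4(ii).

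*Time outside step 4.* Every table has $O(H)$ states. Also $\omega\le2H$, because $J$ is nonempty and all ranges are at most $W$. If $\omega<4g$, an item has $O(g)$ options, so step 1 takes $O(gH)$ time. Otherwise the residue lists take $O(g\omega)$ time. Steps 3 and 5 take $O(L)$ time per state, since a new list arises from an old one by inserting at most one step. Pivots are prefix sums of run lengths, which we keep in a balanced search tree. The total is $\tilde O(|I|+gH|J|)$.

*Time in step 4.* Here $\omega\ge4g$, so the main run of each item of $J$ has length greater than $\omega/2-g\ge\omega/4$. Call an item *critical* if its interval $Y$ is nonempty when it is inserted.

Let $J^-$ contain the items whose main runs lie wholly before the first central cut. Let $J^+$ contain those whose main runs lie wholly after the last central cut, and let $J^0$ contain the rest. Insert $J^-$ in reverse order of the main runs. Then insert $J^0$ and $J^+$, each in forward order.

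- For the $j$th item of $J^-$, the main runs of its $j-1$ predecessors lie between its own run and the first central cut. Thus $p\le x^-(I')-(j-1)\omega/4$. By (2), the item can be critical only if $j-1<4(\Lambda+g)$.
- For the $j$th item of $J^+$, we have likewise $p\ge x^+(I')+(j-1)\omega/4$, and the same bound follows.
- All but at most two main runs of $J^0$ lie in the core, so $|J^0|\le2+4b(J)/\omega$. Moreover, the $j$th item of $J^0$ has $p\ge(j-1)\omega/4$. It can be critical only if $j-1<4(W/\omega+\Lambda)$.

Hence there are $O(\Lambda+H/\omega)$ critical items. By Lemma 5, each takes $\tilde O(\min\{H,\Lambda\omega\}\,\omega^\alpha)$ time. The total is $\tilde O(\Lambda H\omega^\alpha)=\tilde O(gH\omega^\alpha)$. □

**Proof of Lemma 7.** For each central cut $\theta$, consider the square of integer pairs $(y,y')$ with
$$
|y-x^\theta(I)|\le g\omega,\qquad|y'-x^\theta(J)|\le g\omega.
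$$
By Lemma 2, one of these squares contains $(x^*(I),x^*(J))$. For each pair of states in their union, offer the sum of the two table entries to state $y+y'$. The resulting table is valid.

To enumerate the union, merge the two lists of core steps and follow the square as $\theta$ increases. It moves only at those steps. A step of length $a$ shifts it by $a$ in one coordinate and uncovers at most $a(2g\omega+1)$ pairs. So we visit at most $(2g\omega+1)^2+(2g\omega+1)\,b(I\cup J)$ pairs. The lists of each new state are obtained from those of its two parts in $O(L)$ time. □

**Proof of Theorem 1.** The reduction to (P) takes $\tilde O(N)$ time. Suppose that we have valid tables for a partition of the discrete items. Every combination of finite entries with total expenditure at most $W$ gives a feasible solution of (P), and one combination has the value of $x^*$. The best combination is therefore optimal, and the back-pointers recover it. It remains to bound the time.

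(a) Take $\omega=w$, so that every table has $O(B)$ states, and note that $w\le B$. For each item, try its last option directly and apply Lemma 5 to the whole table. No lists are needed. Each item takes $\tilde O(Bw^\alpha)$ time, and maximizing $F(y)+z(W-y)$ takes $\tilde O(B)$ time.

(b) Apply Lemma 6 to the nonempty levels in increasing order. There are $O(\log 2w)$ of them. Each has $\omega<2w$ and $H=O(B)$. The total time is $\tilde O(N+gB(n+w^\alpha))$.

(c) We analyze SPLIT. Let $n_\omega$ be the number of items of level $\omega$. Every nonempty level has $\omega<2w\le2K$, so $\omega^\alpha=O(\sqrt K)$. Also
$$
\sum_\omega\omega n_\omega\le2\sum_iw_i\le2gN. \tag{3}
$$

*Step 1.* The groups can be formed greedily, because $b(\{i\})\le\omega$. At level $\omega$ there are at most $1+2w/\omega=O(w/\omega)$ groups, each with $H\le3g\omega$. By Lemma 6, the level takes $\tilde O(g^2\omega n_\omega+g^2w\omega^\alpha)$ time. By (3), the sum over the levels is $\tilde O(g^3N+g^2w\sqrt K)$.

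*Step 2.* The lists of core steps of all groups are obtained in one scan. One layer of the tree for level $\omega$ has $O(w/\omega)$ merges, whose values of $b$ sum to at most $2gw$. By Lemma 7, it takes $\tilde O(g^2w\omega)$ time. There are logarithmically many layers and levels. Each merge between levels involves ranges at most $\min\{\lambda,w\}$ and takes $\tilde O(g^2w\lambda)$ time. The total is $\tilde O(g^2w\sqrt K)$.

*Step 3.* We show that $O(\sqrt K)$ items are inserted. If $N\le W$, there are at most $gN/\lambda=K/\lambda$ long items altogether.

If $W<N$, then $\lambda\ge2\sqrt{gW}\ge2g$, so the main run of a long item has length at least $\lambda/2$. Among the long items with $x_i^+>0$, all but at most one have their whole main run before the last central cut. The steps before that cut have total length at most $W+gw\le2K$. So there are at most $1+4K/\lambda$ such items.

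In both cases, Lemma 6 with $H=O(gw)$ gives time $\tilde O(N+g^2w\sqrt K)$.

*Step 4.* These items have no core steps, so $H\le g\omega$ at level $\omega$. By Lemma 6 and (3), the time is $\tilde O(g^3N+g^2w\sqrt K)$.

*Step 5.* The perturbation can now be dropped. Both tables have $O(gw)$ states. By (F4), we compute $G(t)=\max_y\{F_2(y)+z(t-y)\}$ at $t=W-y_1$, for all states $y_1$ of $F_1$, in $\tilde O(gw)$ time. We then maximize $F_1(y_1)+G(W-y_1)$.

Since $g^2w\sqrt K=g^{5/2}w\sqrt{\min\{N,W\}}$, the bound follows. □

**Proof of Theorem 2.** Reduce the given instance to (P), where $z=0$, without perturbing it. We may assume $W\le nw$, since otherwise every item takes its last option. Enumerate the at most $2^n$ affordable sets of items that take their last option.

For each set, let $W'$ be the remaining budget. Add a slack item with slope $0$ and option set $S'=\{0,\dots,W'\}$. We are left with $h\le n+1$ items and the problem
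$$
\max\Bigl\{\sum_{i=1}^h\rho_ia_i:\ a_i\in S_i',\ \sum_{i=1}^ha_i=W'\Bigr\}. \tag{4}
$$
Put $M=2^h$. Define an instance of AR with budget $MW'+M-1$ and scenario sets
$$
D(i)=\{Ma+2^{i-1}:a\in S_i'\}\cup\{0,M,2M,\dots,M\max S_i'\}.
$$
Set $r_i=c_i=s_i=1$ and $l_i=\rho_i+\Gamma$, where $\Gamma>\sum_i\rho_i\overline D_i$. Then $\varphi_i(Q)=l_i(Q-\overline D_i)$ on $D(i)$.

The budget can be spent exactly, because (4) is feasible. By the choice of $\Gamma$, every optimal order spends it exactly. Each $Q_i$ is congruent to $0$ or $2^{i-1}$ modulo $M$, and the budget is congruent to $M-1$. Hence an order spends the budget exactly if and only if $Q_i=Ma_i+2^{i-1}$ for a feasible solution $a$ of (4). Its value is $M\sum_i\rho_ia_i$ plus a constant.

The new instance therefore solves (4). It has at most $n+1$ items, its consecutive scenarios differ by at most $2^{n+1}$, and its size and ranges are $O(w)$ for fixed $n$. Applying the assumed algorithm at most $2^n$ times proves the theorem. □
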